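\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\SE}{\mathscr E}
\newcommand{\SG}{\mathscr G}
\newcommand{\SD}{\mathscr D}
\newcommand{\SV}{\mathscr V}
\newcommand{\SW}{\mathscr W}
\newcommand{\SC}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}{\widetilde\nabla}
\newcommand{\Cp}[1]{C^{#1}_{\rm pol}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Continuous-time prediction in Lie groups: sharp rates for the Fréchet mean of diffusions with Hölder drift}
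\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Prediction in Lie groups: sharp rates for Hölder drifts}
\institute{}
\maketitle

\begin{abstract}
We study the Fréchet mean of a diffusion in a Lie group of dimension $d$, started at the neutral element and stopped on leaving a ball. The noise is left invariant, and the drift is measurable in time and $C^\alpha$ in space. For $\alpha\ge1$ and possibly degenerate noise, the mean and finitely many moments of the error satisfy closed differential equations, up to a remainder $O(t^{\alpha+1/2})$ as $t\to0$. The mean and the covariance suffice when $\alpha\le2$. Arnaudon, Bénéfice and Giremus had obtained $O(t^2)$ for $C^\infty$ drifts. For elliptic noise and every $\alpha\ge0$, we also find the best worst-case error, at a small time $T$, of a continuous recursive predictor with $D$ real variables. It has exact order $T^{\alpha+3/2}D^{-(2\alpha+1)/d}$, uniformly for $D$ between a constant and $e^{c/T}$.
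\keywords{Prediction \and Lie groups \and Fréchet mean \and Hölder drift \and Optimal rates}
\end{abstract}

\section{Introduction}\label{S0}
Between two measurements, a recursive filter carries a finite list of numbers forward in time, and reads from it an estimate of the state. When the state is an attitude or a pose, it lives in a Lie group, and the list usually consists of a point of the group and a covariance matrix \cite{BB,BMAG}. Arnaudon, Bénéfice and Giremus \cite{ABG} take the Fréchet mean as the estimate. Their main result, \cite[Theorem 2]{ABG}, gives closed equations for the mean and the covariance with a remainder $O(t^2)$, for a $C^\infty$ drift. In related work, Ye, Jayaraman and Chirikjian \cite{YJC} derive exact moment equations on unimodular groups and truncate them at second order, without estimating the error. Darling \cite{Da} expands an intrinsic location parameter of a diffusion, and Zhu \cite{Zh} expands the moments of composed poses to fourth order. In Euclidean space, Kurisaki \cite{Ku} computes small-noise expansions of every order by finite systems, observations included, for $C^\infty$ coefficients. These expansions all rest on Taylor's formula for the model. Applied to a $C^\alpha$ drift at the distance $\sqrt t$ travelled by the diffusion, that formula leaves a remainder of order $t^{\alpha/2}$.

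We show that the right exponent is $\alpha+1/2$. For $\alpha\ge1$ and any left invariant noise, Theorem~\ref{T1} gives closed equations with remainder $O(t^{\alpha+1/2})$. With the same unknowns as in \cite{ABG}, the remainder is $O(t^2)$ for a $C^{3/2}$ drift and $O(t^{5/2})$ for a $C^2$ drift. For elliptic noise we go down to $\alpha=0$, that is, to bounded measurable drifts, and we let the number $D$ of unknowns grow. Theorem~\ref{T2} gives a linear differential system which predicts the mean at a small time $T$ with error at most a constant times
\begin{equation}\label{rate}
 T^{\alpha+3/2}\,D^{-(2\alpha+1)/d},\qquad D_0\le D\le e^{c/T}.
\end{equation}
Theorem~\ref{T3} shows that no continuous recursive method with $D$ variables, linear or not, has a smaller order of error in the worst case. The worst case is taken over time-dependent drifts, such as those supplied by inertial sensors. We are not aware of earlier matching bounds of this kind, even in $\RR^d$.

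Several of our tools are classical: stochastic Taylor expansions \cite{Az}, Gram--Charlier series, self-similar variables with a Gaussian weight \cite{EK}, the duality argument for Galerkin methods \cite{Th}, and approximation in weighted spaces with a resolution that decreases at infinity \cite{ET}. The use of the Borsuk--Ulam theorem comes from the theory of nonlinear widths \cite{DHM}; see \cite{PCD} for dimension bounds on the exact prediction of a linear scheme. To reach \eqref{rate} we apply that theorem at about $D^{2/d}$ successive times, and we show that the losses of information can be made to add up.

Section~\ref{S1} fixes the setting. The results are stated in Section~\ref{S2}, which ends with explicit equations on $SO(3)$. Sections~\ref{S3}, \ref{S4} and~\ref{S5} contain the proofs of the three main theorems, and Section~\ref{S6} concludes.

\section{Prerequisites: means and Hölder drifts on Lie groups}\label{S1}

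Let $G$ be a connected Lie group of dimension $d$, with neutral element $e$, Lie algebra $\SG$, and a left invariant metric with distance $\rho$. We write $\Exp$ either for the group exponential $\exp$ or for the Riemannian exponential at $e$, and $\Log$ for its local inverse. The first choice leads to the exponential barycenter and the second to the Fréchet mean. They agree when the metric is bi-invariant, and all results hold for both. Fix $0<r<r'$, smaller than the injectivity radius, such that $\Log$ is smooth near the closure of $B(e,r')$.

For $\alpha>0$, $C^\alpha$ is the usual space of functions with bounded continuous derivatives up to order $\lfloor\alpha\rfloor$, the last ones being $(\alpha-\lfloor\alpha\rfloor)$-Hölder. By $C^0$ we mean the bounded \emph{measurable} functions. Fix $L>0$.

\begin{definition}\label{D1}
The class $\SD_\alpha$ consists of the measurable maps $b:[0,1]\times G\to\SG$ such that $\sup_t\|b(t,\cdot)\|_{C^\alpha(B(e,r'))}\le L$, the norm being read in the chart $\Log$.
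\end{definition}

As in \cite{ABG}, but with a drift $b\in\SD_\alpha$, we consider
\begin{equation}\label{sde}
 \circ dX_t=X_t\big(b(t,X_t)\,dt+\circ dW_t\big),\qquad X_0=e,\qquad W_t=\sum_{i=1}^m\sigma_iW^i_t,
\end{equation}
where $\sigma_i\in\SG$ and the $W^i$ are independent Brownian motions. We denote by $X^\tau$ the process stopped on leaving $B(e,r)$. The noise is \emph{elliptic} if the $\sigma_i$ span $\SG$. The law of $X^\tau$ is well defined if $\alpha\ge1$ and, by Girsanov's theorem, for all $\alpha\ge0$ if the noise is elliptic. We use linear coordinates $v=(v',v'')\in\RR^{d'}\times\RR^{d-d'}$ on $\SG$ in which $W=(W',0)$, with $W'$ a standard Brownian motion. Ellipticity means $d'=d$.

The positive constants $c,C,t_0$, and those implicit in $O(\cdot)$, may change from line to line. They depend on the fixed data, including $\alpha$ and $L$, but never on $b$, on time or on $D$. All times are at most $t_0$. The coefficients of \eqref{sde} are bounded in the chart, so $\Log X^\tau_t=O(\sqrt t)$ in every $L^p$. For the same reason, the probability of leaving a fixed neighbourhood of $e$ before time $t$ is $O(e^{-c/t})$.

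\begin{proposition}\label{P1}
Let $\Theta_t(u)=\EE\big[\Log((\Exp u)^{-1}X_t^\tau)\big]$. There is $r_0>0$ such that $\Theta_t$ has a unique zero $u_t$ in $\{|u|\le r_0\}$, and on this ball
\begin{equation}\label{stab}
 \tfrac12|u-u_t|\le|\Theta_t(u)|\le2|u-u_t|.
\end{equation}
Moreover $u_0=0$ and $|u_t-u_s|\le C|t-s|$. In the Riemannian case, $\Exp u_t$ is the unique minimizer on $G$ of $g\mapsto\EE[\rho^2(g,X^\tau_t)]$.
\end{proposition}
\begin{proof}
We have $\Theta_t(0)=O(\sqrt t)$ and $\nabla\Theta_t(u)=-\Id+O(|u|+\sqrt t)$. For small $r_0$ and $t_0$, the map $u\mapsto u+\Theta_t(u)$ is thus a $\frac14$-contraction of the ball, which gives $u_t$ and \eqref{stab}. By Itô's formula $\Theta_t(u)$ is Lipschitz in $t$, and by \eqref{stab} so is $u_t$. In the Riemannian case any minimizer lies within $2\|\rho(e,X^\tau_t)\|_{L^2}=O(\sqrt t)$ of $e$. There the function is smooth, and its critical points correspond to the zeros of $\Theta_t$.\qed
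\end{proof}

We call $\SE_t=\Exp u_t$ the mean, $\nu_t=\Log(\SE_t^{-1}X_t^\tau)$ the error and $\Sigma_t=\EE[\nu_t\otimes\nu_t]$ the covariance. Then $\EE[\nu_t]=0$, and $d\SE_t=\SE_th_t\,dt$ with $h$ bounded.

Put $\jp x=(1+|x|^2)^{1/2}$. We say that a function on $\RR^d$ is $O(A)$ \emph{in} $\Cp\alpha$ if its $C^\alpha$ norm on the unit ball centered at $x$ is at most $CA\jp x^C$ for all $x$. Let $\mathsf T_jF$ be the Taylor polynomial of $F$ of degree $j$ at $0$, with $\mathsf T_{-1}=0$. If $F=O(1)$ in $\Cp\alpha$, $j\le\alpha\le j+1$ and $\eps\le1$, Taylor's formula gives
\begin{equation}\label{taylor}
 (F-\mathsf T_jF)(\eps\,\cdot)=O(\eps^\alpha)\quad\text{in }\Cp\alpha .
\end{equation}
If $F=O(1)$ in every $\Cp k$, then for any $j$ the left-hand side is $O(\eps^{j+1})$ in every $\Cp k$.

\section{Computing the Fréchet mean when the drift is Hölder}\label{S2}

For $v$ near $0$, define endomorphisms $U(v)$ and $V(v)$ of $\SG$ by
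\[
 U(v)w=\frac d{ds}\Big|_{0}\Log\big(\Exp(v)\exp(sw)\big),\quad
 V(v)w=\frac d{ds}\Big|_{0}\Log\big(\exp(sw)\Exp(v)\big).
\]
For the group exponential, $U(v)=V(-v)=\ad_v/(1-e^{-\ad_v})$. Fix a smooth cutoff $0\le\chi\le1$, with small support and equal to $1$ near $0$. From now on $U$ and $V$ stand for $\chi U+(1-\chi)\Id$ and $\chi V+(1-\chi)\Id$. Set
\[
 a=\sum_iU\sigma_i\otimes U\sigma_i,\quad q=\frac12\sum_i\nabla(U\sigma_i)\,U\sigma_i,\quad
 b_{t,g}(v)=\chi(v)\,b(t,g\Exp v).
\]
As long as $X$ stays in a fixed small neighbourhood of $e$, Itô's formula gives
\begin{equation}\label{nu}
 d\nu_t=B_t(\nu_t)\,dt+U(\nu_t)\,dW_t,\qquad B_t=Ub_{t,\SE_t}+q-Vh_t .
\end{equation}
Hence, for each polynomial $P$ and almost every $t$,
\begin{equation}\label{exact}
 \frac d{dt}\EE[P(\nu_t)]=\EE\Big[\big(B_t\cdot\nabla P+\tfrac12a:\nabla^2P\big)(\nu_t)\Big]+O(e^{-c/t}).
\end{equation}
These are the equations of \cite[Theorem 1]{ABG} and \cite{YJC}. They involve the whole law of $\nu_t$, and we now close them.

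Let $\alpha\ge1$, $n=\max(2,\lceil\alpha\rceil)$ and $K=3n-4$. Let $H_{\mu'}$ be the monic Hermite polynomials of the standard Gaussian law on $\RR^{d'}$. For multi-indices $\mu=(\mu',\mu'')$, set
\[
 \lambda_\mu(f)=\EE\big[H_{\mu'}(W_1')\,\partial^{\mu''}f(W_1)\big],\qquad
 \Pi f(v)=\sum_{\substack{|\mu|\le K\\|\mu''|\le n-1}}\frac{\lambda_\mu(f)}{\mu!}H_{\mu'}(v')\,(v'')^{\mu''}.
\]
The projection $\Pi$ preserves polynomials of degree at most $n-1$, and every $\lambda_\mu$ appearing in the sum vanishes on $f-\Pi f$. Define $\Pi_t$ by $(\Pi_tF)(\sqrt t\,\cdot)=\Pi[F(\sqrt t\,\cdot)]$. If $F=O(1)$ in $\Cp\alpha$, then by \eqref{taylor}
\begin{equation}\label{proj}
 (F-\Pi_tF)(\sqrt t\,\cdot)=O(t^{\alpha/2})\quad\text{in }\Cp\alpha .
\end{equation}
Let $N$ solve the Itô equation $dN_t=U(N_t)\,dW_t$, $N_0=0$. Its law does not depend on the drift. Our closure is
\begin{equation}\label{closure}
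 \Lambda_t[F]=\EE\big[(\Pi_tF)(\nu_t)\big]+\EE\big[(F-\Pi_tF)(N_t)\big].
\end{equation}
It depends on $\nu_t$ only through its moments of orders $2,\dots,K$. For $\alpha\le2$ we have $K=2$, and only $\Sigma_t$ is involved.

\begin{theorem}\label{T1}
Let $\alpha\ge1$, and let $\sigma_1,\dots,\sigma_m$ be arbitrary. Uniformly in $b\in\SD_\alpha$, for almost every $t\le t_0$,
\begin{equation}\label{eqh}
 h_t=\Lambda_t[V]^{-1}\,\Lambda_t\big[Ub_{t,\SE_t}+q\big]+O(t^{\alpha+1/2}),
\end{equation}
and for every monomial $P$ of degree at most $K$,
\begin{equation}\label{eqm}
 \frac d{dt}\EE[P(\nu_t)]=\Lambda_t\big[B_t\cdot\nabla P+\tfrac12a:\nabla^2P\big]+O(t^{\alpha+1/2}).
\end{equation}
\end{theorem}
The proof is given in Section~\ref{S3}. Like \cite[Theorem 2]{ABG}, this result bounds the remainder in the equations. The next two theorems concern the error of the prediction itself, and they assume that the noise is elliptic.

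In that case $a(0)=\Id$. We take the support of $\chi$ so small that $\sup|a-\Id|$ is below a dimensional constant, smaller than $1/4$, which is fixed in Section~\ref{S4}. Set
\begin{gather*}
 \beta_t=Ub_{t,e}+q-\tfrac12\dv a,\qquad \omega(y)=(2\pi)^{-d/4}e^{-|y|^2/4},\qquad \nb=\nabla+\tfrac y2,\\
 a_t(y)=a(\sqrt t\,y),\qquad c_t(y)=\tfrac12(a_t(y)-\Id)y+\sqrt t\,\beta_t(\sqrt t\,y).
\end{gather*}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\RR^d)$, and
\[
 \Gamma_t(\psi,\phi)=\big(\tfrac12a_t\nb\psi-c_t\psi,\ \nb\phi\big).
\]
Choose $\vartheta\in C_c^\infty((-1,1)^d)$ whose translates $\vartheta_i=\vartheta(\cdot-i)$, $i\in\ZZ^d$, satisfy $\sum_i\vartheta_i^2=1$. For $R\ge1$, let $\SV_R$ be spanned by the functions $y^\mu\omega$ with $|\mu|\le3\lceil\alpha\rceil+1$, together with
\[
 \vartheta_i(y)\cos(p\cdot y),\quad\vartheta_i(y)\sin(p\cdot y),\qquad i,p\in\ZZ^d,\quad\jp p\jp i^2\le R .
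\]
Since $\sum_i\jp i^{-2d}<\infty$, we have $\dim\SV_R\le D_0R^d$ for some $D_0=D_0(d,\alpha)$. Consider the linear system with unknown $\hat\psi_t\in\SV_R$,
\begin{equation}\label{gal}
 t\frac d{dt}(\hat\psi_t,\phi)+\Gamma_t(\hat\psi_t,\phi)=0\quad\text{for all }\phi\in\SV_R,\qquad\hat\psi_{0+}=\omega .
\end{equation}
To read the mean from it, put
\[
 \hat\mu_t[F]=\int F(\sqrt t\,y)\hat\psi_t(y)\omega(y)\,dy,\qquad J(u,v)=\chi(v)\Log\big((\Exp u)^{-1}\Exp v\big).
\]

\begin{theorem}\label{T2}
Assume that the noise is elliptic. Let $\alpha\ge0$, $D\ge D_0$ and $R=(D/D_0)^{1/d}$, so that \eqref{gal} has at most $D$ unknowns. For $b\in\SD_\alpha$, this system has a unique solution on $(0,t_0]$. For $0<T\le t_0$, the map $u\mapsto\hat\mu_T[J(u,\cdot)]$ has a unique zero $\hat u_T$ in $\{|u|\le r_0\}$, and
\[
 \rho(\Exp\hat u_T,\SE_T)+\big|\hat\mu_T[J(\hat u_T,\cdot)^{\otimes2}]-\Sigma_T\big|
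 \le C\,T^{\alpha+\frac32}D^{-\frac{2\alpha+1}d}+Ce^{-c/T}.
\]
\end{theorem}

The following definition describes the methods with which \eqref{gal} is compared.

\begin{definition}\label{D2}
A predictor with $D$ variables and horizon $T$ is a family of maps $z_t:\SD_\alpha\to\RR^D$, $0<t\le T$, together with an output $\hat\SE_T(b)\in G$ which is an arbitrary function of $z_T(b)$, such that:
\begin{enumerate}
\item[(i)] $z_t(b)$ depends only on the restriction of $b$ to $[0,t]$, and is continuous for the norm of Definition~\ref{D1};
\item[(ii)] if $z_s(b)=z_s(\tilde b)$ and $b=\tilde b$ on $(s,t]$, then $z_t(b)=z_t(\tilde b)$.
\end{enumerate}
\end{definition}
This covers every well-posed system $\dot z_t=\Phi(t,z_t,b(t,\cdot))$ in $\RR^D$, and \eqref{gal} in particular. The map $\Phi$ may use the whole function $b(t,\cdot)$, at any computational cost.

\begin{theorem}\label{T3}
Assume that the noise is elliptic, and let $\alpha\ge0$. There are $c,t_0>0$ such that, for $0<T\le t_0$ and $1\le D\le e^{c/T}$, every predictor with $D$ variables and horizon $T$ satisfies
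\[
 \sup_{b\in\SD_\alpha}\rho\big(\hat\SE_T(b),\SE_T(b)\big)\ge c\,T^{\alpha+\frac32}D^{-\frac{2\alpha+1}d}.
\]
\end{theorem}
Theorems~\ref{T2} and~\ref{T3} are proved in Sections~\ref{S4} and~\ref{S5}. Together they show that \eqref{rate} is the exact order of the best worst-case error. In particular, for elliptic noise, a fixed number of variables can give an error $O(T^3)$ uniformly on $\SD_\alpha$ if and only if $\alpha\ge3/2$. This is the error which corresponds to the remainder of \cite{ABG}.

We end with the equations of Theorem~\ref{T1} on $SO(3)$, at this critical regularity. They contain no derivative of the drift. We write $v\odot w=\frac12(v\otimes w+w\otimes v)$.

\begin{theorem}\label{T4}
Let $G=SO(3)$ and $\Exp=\exp$. Identify $\SG$ with $\RR^3$ and the bracket with the cross product, and let $\sigma_i=\sigma\mathbf e_i$, $i=1,2,3$, with $\sigma>0$. Let $b\in\SD_{3/2}$. If $Z$ is a centered Gaussian vector with covariance $\Sigma_t$ and $b_Z=b_{t,\SE_t}(Z)$, then for almost every $t\le t_0$,
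\begin{align*}
 h_t&=\EE\Big[b_Z+\tfrac12Z\times b_Z+\tfrac1{12}Z\times\big(Z\times(b_Z-\EE b_Z)\big)\Big]+O(t^2),\\
 \frac{d\Sigma_t}{dt}&=\sigma^2\Big(\Id+\frac{\tr\Sigma_t}{12}\Id-\frac5{12}\Sigma_t\Big)+\EE\Big[Z\odot\big(2b_Z+Z\times(b_Z+h_t)\big)\Big]+O(t^2).
\end{align*}
\end{theorem}
\begin{proof}
We may take $\chi$ radial, so that the law of $N_t$ is isotropic. Near $0$, the matrix $a(v)$ has eigenvalue $\sigma^2$ along $v$ and $\sigma^2(|v|/2)^2/\sin^2(|v|/2)$ on $v^\perp$. Thus $x=|N|$ has diffusion coefficient $\sigma$ and drift $\sigma^2(1/x+x/12+O(x^3))$. Without the last term, this is the equation for the norm of the Gaussian process $d\bar N=\frac{\sigma^2}{12}\bar N\,dt+dW$, $\bar N_0=0$. Drive the two norms by the same Brownian motion, and give the two vectors the same uniform direction. Since $1/x$ decreases, Gronwall's lemma gives $N_t=\bar N_t+O(t^{5/2})$ in every $L^p$.

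Let $F=O(1)$ in $\Cp{3/2}$ and $f=(F-\Pi_tF)(\sqrt t\,\cdot)$. The mean of $f$ under a centered Gaussian law is a smooth function of the covariance. It vanishes at $\sigma^2\Id$ together with its differential, because $\lambda_\mu(f)=0$ for $|\mu|\le2$. Both $\bar N_t/\sqrt t$ and, by \eqref{exact}, $Z/\sqrt t$ have covariance $\sigma^2\Id+O(t)$. By \eqref{proj}, the means of $F-\Pi_tF$ at $N_t$ and at $Z$ are therefore $O(t^2)$. As $\Pi_tF$ is quadratic, we get $\Lambda_t[F]=\EE[F(Z)]+O(t^2)$.

Now $q$ is odd and $\EE[V(Z)]=\EE[U(Z)]=\Id+O(t)$. So \eqref{eqh} becomes
\[
 \EE[U(Z)](h_t-\EE b_Z)=\EE[U(Z)(b_Z-\EE b_Z)]+O(t^2),
\]
where the right-hand side is $O(t)$. The first formula follows from $U(v)=\Id+\frac12\ad_v+\frac1{12}\ad_v^2+O(|v|^4)$. The second follows from \eqref{eqm}, using $b_Z-h_t=O(\sqrt t)$ and
\[
 q(v)=-\tfrac{\sigma^2}6v+O(|v|^3),\qquad a(v)=\sigma^2\Id+\tfrac{\sigma^2}{12}(|v|^2\Id-v\otimes v)+O(|v|^4).
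\]
\qed
\end{proof}
The curvature term above has negative trace, in agreement with \cite[Theorem 2]{ABG} and with the identity $\frac12\Delta\theta^2=1+\theta\cot(\theta/2)$ for the rotation angle $\theta$. It differs from the positive term printed in \cite[Theorem 3]{ABG}.

\section{Proof of Theorem~\ref{T1}}\label{S3}

It suffices to show that, if $F=O(1)$ in $\Cp\alpha$,
\begin{equation}\label{goal1}
 \EE[F(\nu_t)]=\Lambda_t[F]+O(t^{\alpha+1/2}).
\end{equation}
Indeed, \eqref{exact} then gives \eqref{eqm}. For $P(v)=v$ the left-hand side of \eqref{eqm} is zero, and $\Lambda_t[V]=\Id+O(\sqrt t)$ by \eqref{goal1}. This gives \eqref{eqh}.

By \eqref{exact} we have $\EE[B_s(\nu_s)]=O(e^{-c/s})$. Since $B_s$ is Lipschitz, $B_s(0)=O(\sqrt s)$ for almost every $s$. Fix $t$, put $\eps=\sqrt t$, and write $W$ again for the rescaled noise $W_{ts}/\eps$, $s\in[0,1]$. Let
\[
 d\xi_s=\eps B_{ts}(\eps\xi_s)\,ds+U(\eps\xi_s)\,dW_s,\qquad d\xi^0_s=U(\eps\xi^0_s)\,dW_s,\qquad\xi_0=\xi^0_0=0 .
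\]
Then $\xi_1^0=N_t/\eps$. By \eqref{nu}, $\xi_1=\nu_t/\eps$ outside an event of probability $O(e^{-c/t})$. In this section, bounds on random variables hold in every $L^p$, uniformly in $s$. The Burkholder and Gronwall inequalities give $\xi^0=W+O(\eps)$ and $\Delta:=(\xi-\xi^0)/\eps^2=O(1)$. Moreover,
\begin{equation}\label{Delta}
\begin{split}
 d\Delta_s={}&\Big(\frac{B_{ts}(0)}\eps+\sum_{j=1}^{n-1}\eps^{j-1}B_{ts}^{(j)}(\xi_s)+O(\eps^{\alpha-1})\Big)ds\\
 &+\Big(\int_0^1\nabla U(\eps\xi^0_s+\theta\eps^3\Delta_s)[\eps\Delta_s]\,d\theta\Big)dW_s,
\end{split}
\end{equation}
where $B^{(j)}$ is the homogeneous Taylor term of degree $j$, and $B_{ts}(0)/\eps$ is bounded.

Say that a random variable has degree at most $j$ if it lies in the sum of the Wiener chaoses of orders $0,\dots,j$. Degrees add under products, do not increase under time integration, and increase by at most one under Itô integration. The conditional expectation given $W_1$ of a variable of degree at most $j$ is a polynomial of degree at most $j$ in $W_1'$ (see \cite{Ja}).

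We claim that, for $0\le i\le n-1$,
\begin{equation}\label{expand}
 \xi^0=\sum_{j<i}\eps^jY_j+O(\eps^{i\wedge(\alpha-1)}),\qquad
 \Delta=\sum_{j<i}\eps^j\Delta_j+O(\eps^{i\wedge(\alpha-1)}).
\end{equation}
Here $Y_0=W$, and $Y_j,\Delta_j$ are adapted, $O(1)$ and of degree at most $j+1$; they may depend on $\eps$. The case $i=0$ is known. Assume the claim for some $i\le n-2$. Then $\eps\xi^0$ and $\eps\Delta$ have expansions with remainder $O(\eps^{i+1})$ in which the coefficient of $\eps^j$ has degree at most $j$. By Taylor's formula, so do $U(\eps\xi^0)$ and the stochastic integrand in \eqref{Delta}. Their Itô integrals thus have expansions of the required form at rank $i+1$. This settles $\xi^0$, and hence also $\xi=\xi^0+\eps^2\Delta$. In the resulting expansion of $\eps^{j-1}B^{(j)}(\xi)$, the coefficient of $\eps^l$ has degree at most $l+1$. This settles $\Delta$ and proves the claim.

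Let $f=\eps^{-\alpha}(F-\Pi_tF)(\eps\,\cdot)$, which is $O(1)$ in $\Cp\alpha$ by \eqref{proj}. Evaluating all processes at time $1$, we have
\[
 \EE[f(\xi)]-\EE[f(\xi^0)]=\eps^2\int_0^1\EE\big[\nabla f(\xi^0+\theta\eps^2\Delta)\cdot\Delta\big]\,d\theta .
\]
Expand $\nabla f$ at $W_1$ to degree $n-2$. The increment is $O(\eps)$, so the remainder is $O(\eps^{\alpha-1})$. Then insert \eqref{expand} with $i=n-1$, and discard the powers $\eps^j$ with $j\ge n-1\ge\alpha-1$. Up to $O(\eps^{\alpha+1})$, we obtain a finite sum of terms
\[
 \eps^{2+j}\,\EE\big[\partial^\kappa f(W_1)\,\Xi\big],\qquad|\kappa|=l+1,\quad0\le l\le j\le n-2 .
\]
Here $\Xi$ is a product of $l+1$ coefficients of the expansions, and has degree at most $j+l+1$. Condition on $W_1$ and integrate by parts in $v'$. Each term becomes a linear combination of the $\lambda_\mu(f)$ with $|\mu''|\le l+1\le n-1$ and $|\mu|\le j+2l+2\le K$. All of these vanish. Therefore
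\[
 \EE[F(\nu_t)]-\Lambda_t[F]=\eps^\alpha\big(\EE[f(\xi_1)]-\EE[f(\xi^0_1)]\big)+O(e^{-c/t})=O(\eps^{2\alpha+1}),
\]
which is \eqref{goal1}.\qed

\section{Proof of Theorem~\ref{T2}}\label{S4}

Let $\zeta$ be the diffusion in $\RR^d$, started at $0$, with generator
\[
 \mathcal L_t=\tfrac12\dv(a\nabla\cdot)+\beta_t\cdot\nabla .
\]
It has the law of $\Log X$ until it leaves a neighbourhood of $0$. Hence, uniformly in $|u|\le r_0$,
\begin{equation}\label{loc}
 \Theta_T(u)=\EE[J(u,\zeta_T)]+O(e^{-c/T}),\qquad\Sigma_T=\EE[J(u_T,\zeta_T)^{\otimes2}]+O(e^{-c/T}),
\end{equation}
and the first relation also holds for the gradients in $u$. We will prove that, uniformly for $F$ in a bounded subset of $C_b^\infty(\RR^d)$,
\begin{equation}\label{goal2}
 \big|\EE[F(\zeta_T)]-\hat\mu_T[F]\big|\le C\,T^{\alpha+3/2}R^{-(2\alpha+1)} .
\end{equation}
This implies the theorem. Indeed, applied to $J$ and $\nabla_uJ$, it shows that the contraction argument of Proposition~\ref{P1} yields a unique zero $\hat u_T$. The bound on $|\hat u_T-u_T|\le2|\Theta_T(\hat u_T)|$ follows. Taking $F=J(\hat u_T,\cdot)^{\otimes2}$ then gives the bound on the covariance.

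The only property of $\beta$ used below is $\sup_t\|\beta_t\|_{C^\alpha}\le C$. In this section $w'$ stands for $t\partial_tw$.

\subsubsection*{Step 1: variational setting.}
Put $\|w\|_1=\|\nabla w\|+\|\jp yw\|$. We have
\[
 \|\nb w\|^2=\|\nabla w\|^2+\tfrac14\|yw\|^2-\tfrac d2\|w\|^2,\qquad\|w\|^2\le\|\nb w\|^2+(w,\omega)^2,
\]
the second relation being the Gaussian Poincaré inequality. Also $|c_t(y)|\le\frac12|y|\sup|a-\Id|+C\sqrt t$. If $\sup|a-\Id|$ is below a dimensional constant and $t_0$ is small, it follows that
\begin{equation}\label{coer}
 |\Gamma_t(\psi,\phi)|\le C\|\psi\|_1\|\phi\|_1,\qquad\Gamma_t(w,w)\ge c\|w\|_1^2-C(w,\omega)^2 .
\end{equation}
Since $\nb\omega=0$, the system \eqref{gal} preserves $(\hat\psi_t,\omega)=1$. For $x=\hat\psi-\omega\in\SV_R\cap\omega^\perp$, it reads $x'+M_tx=f_t$, with $(M_tx,x)\ge c\|x\|^2$ and $\|f_t\|\le C_R\sqrt t$. The resolvent $\Phi(t,s)$ has norm at most $(s/t)^c$. So there is exactly one solution tending to $0$ at $0$, namely $x_t=\int_0^t\Phi(t,s)f_s\,ds/s$.

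We may assume that $\beta$ is smooth in $(t,v)$, with bounded derivatives. Indeed, mollification preserves the $C^\alpha$ bound and converges boundedly almost everywhere. The law of $\zeta_T$ then converges by Girsanov's theorem, and $\hat\psi_T$ converges by the formula for $x_t$.

For smooth coefficients and $|a-\Id|\le1/4$, the density $p_t$ of $\zeta_t$ satisfies $|\nabla^jp_t(v)|\le C_{j,\beta}\,t^{-(d+j)/2}e^{-|v|^2/(3t)}$. This follows from the parametrix bounds of \cite[Chapters 1 and 9]{Fr}, with interpolation to keep the exponent for $j\ge1$. We use it only qualitatively. Write the density of $\zeta_t/\sqrt t$ as $\psi_t\omega$. Then $\psi_t$ is bounded in the Schwartz space. Since $\zeta_t/\sqrt t$ converges in law to a standard Gaussian vector, $\psi_t\to\omega$ in that space as $t\to0$. This justifies all the integrations by parts below.

Let $F_t(v)=\EE[F(\zeta_T)\mid\zeta_t=v]$ and $\phi_t(y)=F_t(\sqrt t\,y)\,\omega(y)$. With $\nb^*=-\dv+\frac y2\cdot$, the two Kolmogorov equations become
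\begin{equation}\label{kolm}
 \psi'+\nb^*\big(\tfrac12a_t\nb\psi-c_t\psi\big)=0,\qquad-\phi'+\tfrac12\nb^*(a_t\nb\phi)-c_t\cdot\nb\phi=0 .
\end{equation}
The left-hand side of \eqref{goal2} is $|(\psi_T-\hat\psi_T,\phi_T)|$.

\subsubsection*{Step 2: removing the polynomial parts.}
Let $k=\lceil\alpha\rceil$. By \eqref{taylor}, in $\Cp\alpha$,
\[
 a_t=\Id+\sum_{j=1}^kt^{j/2}a^{(j)}+O(t^{\frac{1+\alpha}2}),\qquad c_t=\sum_{j=1}^kt^{j/2}c_t^{(j)}+O(t^{\frac{1+\alpha}2}).
\]
The polynomials $a^{(j)}$ and $c_t^{(j)}$ have bounded coefficients, and degrees at most $j$ and $j+1$. The operator $\nb^*\nb$ is diagonal on Hermite functions, with nonnegative eigenvalues. Define $\psi^{(0)}=\omega$ and, for $1\le j\le k$,
\[
 \psi^{(j)}_t=-\int_0^t\Big(\frac st\Big)^{\frac12\nb^*\nb}\ \sum_{i=1}^js^{i/2}\,\nb^*\Big(\tfrac12a^{(i)}\nb\psi_s^{(j-i)}-c_s^{(i)}\psi_s^{(j-i)}\Big)\frac{ds}s .
\]
By induction, $\psi_t^{(j)}/\omega$ is a polynomial of degree at most $3j$ with coefficients $O(t^{j/2})$, and $\psi^{(j)}\perp\omega$ for $j\ge1$. The function $w=\psi-\sum_{j\le k}\psi^{(j)}$ is orthogonal to $\omega$, tends to $0$ as $t\to0$, and satisfies
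\begin{equation}\label{fw}
 w'+\nb^*\big(\tfrac12a_t\nb w-c_tw\big)=\nb^*g,\qquad g_t/\omega=O(t^{\frac{1+\alpha}2})\ \text{ in }\Cp\alpha .
\end{equation}

For the backward equation, let $\tilde{\mathcal L}_t$ be $\mathcal L_t$ with $\beta_t$ replaced by $\mathsf T_{k-1}\beta_t$. Let $\pi_t$ be the polynomial of degree at most $k+1$ which solves
\[
 \partial_t\pi_t+\mathsf T_{k+1}\tilde{\mathcal L}_t\pi_t=0,\qquad\pi_T=\mathsf T_{k+1}F .
\]
Its coefficients are bounded, and $(\partial_t\pi_t+\mathcal L_t\pi_t)(\sqrt t\,\cdot)=O(t^{\alpha/2})$ in $\Cp\alpha$ by \eqref{taylor}. Let $\bar w_t$ be the orthogonal projection of $\phi_t-\pi_t(\sqrt t\,\cdot)\,\omega$ on $\omega^\perp$. Then $T^{-1-\alpha/2}\bar w_T$ is bounded in the Schwartz space, and
\begin{equation}\label{bw}
 -\bar w'+\tfrac12\nb^*(a_t\nb\bar w)-c_t\cdot\nb\bar w=\bar g+\kappa_t\omega,\qquad\bar g_t/\omega=O(t^{1+\frac\alpha2})\ \text{ in }\Cp\alpha .
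\end{equation}
Pairing with $\omega$ shows that $|\kappa_t|\le C(\|\bar w_t\|_1+\|\bar g_t\|)$. By construction, $\psi-w$ and $\phi-\bar w$ take their values in $\SV_R$. We put $A=T^{(1+\alpha)/2}$ and $\bar A=T^{1+\alpha/2}$.

\subsubsection*{Step 3: regularity of the remainders.}
For an integer $s\ge-1$, let $\SW^s=L^2((0,T],dt/t;H^s(\RR^d))$. For a non-integer $s>-1$, the norm of $\SW^s$ is
\[
 \|f\|_{\SW^{\lfloor s\rfloor}}+\sup_{0<|z|\le1}|z|^{\lfloor s\rfloor-s}\|f(\cdot+z)-f\|_{\SW^{\lfloor s\rfloor}},
\]
where the translation acts on $y$. We write $f=O_s(A)$ if $\|y^\mu f\|_{\SW^s}\le C_\mu A$ for every $\mu$. This property gets stronger as $s$ increases, and a derivative in $y$ lowers $s$ by one. By Leibniz's rule, for $0\le s\le\alpha$ it is preserved under multiplication by a function which is $O(1)$ in $\Cp\alpha$. We claim that
\begin{equation}\label{reg}
 w=O_{\alpha+1}(A),\quad w'=O_{\alpha-1}(A),\qquad\bar w=O_{\alpha+2}(\bar A),\quad\bar w'=O_\alpha(\bar A).
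\end{equation}

We first deal with the weights. Test \eqref{fw} against $w$ and \eqref{bw} against $\bar w$. Both functions are orthogonal to $\omega$, so \eqref{coer} gives
\begin{equation}\label{energy}
 \int_0^T\|w_t\|_1^2\frac{dt}t\le CA^2,\qquad\int_0^T\|\bar w_t\|_1^2\frac{dt}t\le C\bar A^2 .
\end{equation}
In particular $\kappa_t\omega=O_s(\bar A)$ for every $s$. For $j\ge1$, expanding the derivatives of the weight shows that both $\Gamma_t(f,\jp y^{2j}f)$ and $\Gamma_t(\jp y^{2j}f,f)$ are equal to
\[
 \Gamma_t(\jp y^jf,\jp y^jf)+O\big(\|\jp y^jf\|_1\,\|\jp y^{j-1}f\|\big).
\]
Also $|(\jp y^jf,\omega)|\le C_j\|f\|$. Testing against $\jp y^{2j}w$ and $\jp y^{2j}\bar w$, we obtain $w=O_1(A)$ and $\bar w=O_1(\bar A)$ by induction on $j$.

Derivatives are gained with the following form of parabolic regularity.

\begin{lemma}\label{L1}
Let $f$, smooth on $(0,T]$ with values in the Schwartz space, solve $\pm f'-\frac12\dv(a_t\nabla f)=\gamma$, and let $E>0$. For the sign $+$, assume that $f_t\to0$ in that space as $t\to0$. For the sign $-$, assume that $f_T/E$ is bounded in it. If $f=O_0(E)$ and $\gamma=O_{s-1}(E)$ for some $s\ge0$, then $f=O_{s+1}(E)$ and $f'=O_{s-1}(E)$.
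\end{lemma}
\begin{proof}
Testing against $f$ gives $\|f\|_{\SW^1}\le C(\|\gamma\|_{\SW^{-1}}+\|f\|_{\SW^0}+E)$. Suppose that $f=O_j(E)$ for an integer $0\le j\le s$. Apply this inequality to $\partial^\kappa(y^\mu f)$, $|\kappa|\le j$. The derivatives of $a_t$ are uniformly bounded, so the commutator terms contain at most $j+1$ derivatives of $f$, with smooth coefficients of polynomial growth. They are $O(E)$ in $\SW^{-1}$, whence $f=O_{j+1}(E)$. In this way we reach $f=O_{\lfloor s\rfloor+1}(E)$.

If $s$ is not an integer, apply the inequality to the differences of step $z$ of the same functions, divided by $|z|^{s-\lfloor s\rfloor}$. The previous right-hand sides are $O(E)$ in $\SW^{s-\lfloor s\rfloor-1}$. The only new term is a constant times
\[
 |z|^{\lfloor s\rfloor-s}\dv\Big(\big(a_t(\cdot+z)-a_t\big)\,\nabla\partial^\kappa(y^\mu f)(\cdot+z)\Big),
\]
which is $O(E)$ in $\SW^{-1}$. So $f=O_{s+1}(E)$, and the equation gives the bound on $f'$.\qed
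\end{proof}

The operator $\nb^*(a_t\nb\cdot)$ is $-\dv(a_t\nabla\cdot)$ plus multiplication by the smooth function $\frac14a_ty\cdot y-\frac12\dv(a_ty)$. In \eqref{fw} and \eqref{bw}, move all lower order terms to the right-hand side. Let $0\le s\le\alpha$. If $w=O_s(A)$, the right-hand side for $w$ is $O_{s-1}(A)$, so $w=O_{s+1}(A)$. If $\bar w=O_{s+1}(\bar A)$, the right-hand side for $\bar w$ is $O_s(\bar A)$, so $\bar w=O_{s+2}(\bar A)$. Finitely many iterations prove \eqref{reg}.

\subsubsection*{Step 4: approximation in $\SV_R$.}
Set
\[
 \en f^2=\int_0^T\big(\|f_t\|_1^2+\|f'_t\|_{H^{-1}}^2\big)\frac{dt}t .
\]
If this is finite then $\liminf_{t\to0}\|f_t\|=0$, and integrating $(f',f)$ gives $\sup_t\|f_t\|\le C\en f$. Let $S_i$ be the truncation of Fourier series on the cube $i+(-\pi,\pi)^d$ to the frequencies $\jp p\le R_i:=R\jp i^{-2}$. Then $I_Rf=\sum_i\vartheta_iS_i(\vartheta_if)$ belongs to $\SV_R$.

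\begin{lemma}\label{L2}
If $s\ge0$, $f=O_{s+1}(E)$ and $f'=O_{s-1}(E)$, then $\en{f-I_Rf}\le CER^{-s}$.
\end{lemma}
\begin{proof}
Let $j=\pm1$, and let $\gamma\in\SW^{s+j}$ be supported in $i+[-1,1]^d$, with Fourier coefficients $\gamma_t(p)$. Then
\[
 \int_0^T\sum_{\jp p>R_i}\jp p^{2j}|\gamma_t(p)|^2\frac{dt}t\le CR_i^{-2s}\|\gamma\|^2_{\SW^{s+j}} .
\]
For integer $s$ this is Parseval's identity. Otherwise, differences of step comparable to $2^{-l}$ along the axes bound the part $\jp p\sim2^l$ of the sum by $C2^{-2ls}\|\gamma\|^2_{\SW^{s+j}}$, and we add up a geometric series.

Apply this to $\vartheta_if$ with $j=1$ and to $\vartheta_if'$ with $j=-1$. Their norms are at most $C_lE\jp i^{-l}$ for every $l$. Since $f-I_Rf=\sum_i\vartheta_i(1-S_i)(\vartheta_if)$, and $\jp y\le C\jp i$ on the support of $\vartheta_i$, we get
\[
 \en{f-I_Rf}\le C_lER^{-s}\sum_i\jp i^{1+2s-l}.
\]
The series converges for large $l$.\qed
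\end{proof}

Let $\varrho=w-I_Rw$ and $\bar\varrho=\bar w-I_R\bar w$. Then $\psi-\varrho$ and $\phi-\bar\varrho$ take their values in $\SV_R$, and by \eqref{reg}
\begin{equation}\label{approx}
 \en\varrho\le CAR^{-\alpha},\qquad\en{\bar\varrho}\le C\bar AR^{-\alpha-1}.
\end{equation}
We replace $\varrho$ by its projection on $\omega^\perp$, which preserves these properties.

\subsubsection*{Step 5: duality.}
The error $\eta=\psi-\hat\psi$ is orthogonal to $\omega$ and tends to $0$ in $L^2$ as $t\to0$. It satisfies $(\eta',f)+\Gamma_t(\eta,f)=0$ for $f\in\SV_R$. The choice $f=\eta-\varrho\in\SV_R\cap\omega^\perp$ gives
\[
 (f',f)+\Gamma_t(f,f)=-(\varrho',f)-\Gamma_t(\varrho,f).
\]
By \eqref{coer} we deduce that
\[
 \|\eta_T\|^2+\int_0^T\|\eta_t\|_1^2\frac{dt}t\le C\en\varrho^2 .
\]
Next choose $f=\phi-\bar\varrho$. By \eqref{kolm}, $(\eta,\phi')=\Gamma_t(\eta,\phi)$. Hence $(\eta,\phi-\bar\varrho)'=\Gamma_t(\eta,\bar\varrho)-(\eta,\bar\varrho')$, and
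\[
 (\eta_T,\phi_T)=(\eta_T,\bar\varrho_T)+\int_0^T\big(\Gamma_t(\eta,\bar\varrho)-(\eta,\bar\varrho')\big)\frac{dt}t .
\]
By \eqref{approx}, the absolute value of this quantity is at most
\[
 C\en\varrho\,\en{\bar\varrho}\le CA\bar AR^{-2\alpha-1}=CT^{\alpha+3/2}R^{-2\alpha-1}.
\]
This proves \eqref{goal2} and the theorem.\qed

\section{Proof of Theorem~\ref{T3}}\label{S5}

We construct two drifts which lead the predictor to the same final state, but whose means are far apart. Time is cut into short blocks. On the first half of a block, the two drifts leave opposite patterns in the density, chosen so that the predictor cannot tell them apart. On the second half, a common drift turns this difference into a displacement of the mean.

\subsubsection*{Step 1: the drifts.}
Let $\SC=[0,\sqrt T]^d$, which lies in the interior of $\{\chi=1\}$ for small $T$. A vector field $f(t,v)$ supported in $\SC$ defines a drift by $b(t,\Exp v)=U(v)^{-1}f(t,v)$, with $b=0$ outside $\Exp\SC$. The diffusion of Section~\ref{S4} then solves
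\[
 d\zeta_t=(q+f)\,dt+U(\zeta_t)\,dW_t .
\]
A superscript $0$ refers to $f=0$, and $P_t$ is the corresponding semigroup. For $t\le1$ it is bounded on every $C^j$. Let $u^0=\Log\SE^0_T=O(T)$, let $F$ be the first coordinate of $J(u^0,\cdot)$, and put $F_t=P_{T-t}F$. These functions are bounded in every $C^j$, and $\partial_1F_t=1+O(\sqrt T)$ on $\SC$. By Itô's formula,
\begin{equation}\label{incr}
 \frac d{dt}\EE[F_t(\zeta_t)]=\EE[(f\cdot\nabla F_t)(\zeta_t)].
\end{equation}

Let $k$ be the smallest integer with $k^d\ge2D$, and let $\delta=\sqrt T/k$. Fix a nonzero $\theta\in C_c^\infty((0,1)^d)$. For $y\in[-1,1]^{k^d}$, set
\begin{gather*}
 g_y(v)=\sum_{i\in\{0,\dots,k-1\}^d}y_i\,(\partial_1\theta)(v/\delta-i),\\
 f^1_y=A\delta\,\nabla g_y,\qquad f^2_y=\frac{A\,g_y}{\partial_1F_t}\,\mathbf e_1,\qquad A=c_0\delta^\alpha .
\end{gather*}
We have $\|g_y\|_{C^s}\le C_s\delta^{-s}$ for all $s\ge0$. We fix $c_0>0$ so small that every drift obtained by concatenating such fields in time belongs to $\SD_\alpha$.

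Call $y$ \emph{full} if at least half of its coordinates are $\pm1$.

\begin{lemma}\label{L3}
For every continuous $z:[-1,1]^{k^d}\to\RR^D$, there is a full $y$ with $z(y)=z(-y)$.
\end{lemma}
\begin{proof}
A nonzero polynomial $Q$ in one variable, of degree at most $D$, is nonzero at $k^d-D\ge k^d/2$ or more of the points $1,\dots,k^d$. By compactness there is $\lambda>0$ such that, for every $Q$ in the unit sphere of this space of polynomials, $|\lambda Q|\ge1$ at $k^d-D$ or more of these points. Truncate the values of $\lambda Q$ to $[-1,1]$. This gives an odd continuous map from the sphere $S^D$ to the full vectors. Compose it with $z$ and apply the Borsuk--Ulam theorem: a continuous map $S^D\to\RR^D$ takes the same value at two antipodal points.\qed
\end{proof}

Let $\ell=\delta^2/(4n_0)$, where $n_0$ is a large integer. For $t\in[T/2,T]$, the density of $\zeta_t$ with $f=0$ is at least $cT^{-d/2}$ on $\SC$, because $\psi^0_t\to\omega$ uniformly. Hence $\EE^0|\nabla g_y(\zeta_t)|^2\ge c\delta^{-2}$ for full $y$. For $0\le s\le2\ell$ we also have
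\[
 \|\nabla P_sg_y-\nabla g_y\|_\infty\le Cs\|g_y\|_{C^3}\le\frac C{n_0\delta}.
\]
We can therefore fix $n_0$, independently of $T$ and $D$, so that for full $y$
\begin{equation}\label{pos}
 \EE^0\big[(\nabla g_y\cdot\nabla P_sg_y)(\zeta_t)\big]\ge c\delta^{-2},\qquad T/2\le t\le T,\quad0\le s\le2\ell .
\end{equation}

\subsubsection*{Step 2: one block.}
Cut $(T/2,T]$ into $n_0k^2$ blocks of length $2\ell$. We construct two fields $f^+$ and $f^-$, both zero on $[0,T/2]$, such that the states of the predictor agree at the end of each block. We also arrange that
\[
 \mathcal G(t)=\EE^+[F_t(\zeta_t)]-\EE^-[F_t(\zeta_t)]
\]
increases by at least $cA^2\ell^2/\delta$ over each block.

Suppose that the fields are constructed up to the start $s$ of a block. Continue either of them by $f^1_y$ on $(s,s+\ell]$. By Definition~\ref{D2}, the state at time $s+\ell$ is a continuous function of $y$, the same for both fields. Lemma~\ref{L3} gives a full $y$ for which $f^1_y$ and $-f^1_y$ lead to the same state. Let $f^1$ be $f^1_y$ restricted to $(s,s+\ell]$, and let $f^2$ be $f^2_y$ restricted to $(s+\ell,s+2\ell]$. Consider the two continuations
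\begin{equation}\label{options}
 (f^+,f^-)=(f^2+f^1,\ f^2-f^1)\quad\text{and}\quad(f^+,f^-)=-(f^2+f^1,\ f^2-f^1).
\end{equation}
With either of them, the two states agree at time $s+\ell$, and hence at time $s+2\ell$.

For a field $f=O(A)$ on the block, put
\[
 M(f)=\int_s^{s+2\ell}(U^{-1}f)(\zeta_t)\cdot dW_t,\qquad S(f)=\int_s^{s+2\ell}(f\cdot\nabla F_t)(\zeta_t)\,dt .
\]
Let $I_v(f)$ be the expected increment of $F_t(\zeta_t)$ over the block, with the field $f$ and given $\zeta_s=v$. As in \eqref{incr}, it is the conditional expectation of $S(f)$. We have $|S(f)|\le CA\ell$, and the Girsanov density on the block is $1+M(f)+O(A^2\ell)$ in $L^2$. The terms of first order in $f$ cancel in the following sum, so that, uniformly in $v$,
\[
 I_v(f)+I_v(-f)=2\,\EE^0[M(f)S(f)\mid\zeta_s=v]+O(A^3\ell^2).
\]
The conditional expectation on the right is $O(A^2\ell^{3/2})$. By Girsanov's theorem again, the laws of $\zeta_s$ under $f^+$ and $f^-$ are within $CA\sqrt T$ of its law under $f=0$, in total variation. Note also that $\EE^0[M(f^2)S(f^1)]=0$. The sum of the increments of $\mathcal G$ for the two continuations \eqref{options} is therefore
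\begin{equation}\label{sum}
 4\,\EE^0[M(f^1)S(f^2)]+O(A^3\ell^{3/2}\sqrt T).
\end{equation}
Now $f^2_y\cdot\nabla F_t=Ag_y$. Itô's formula for $P_{t'-t}g_y(\zeta_t)$ and \eqref{pos} give
\begin{align*}
 \EE^0[M(f^1)S(f^2)]&=A^2\delta\int_s^{s+\ell}\!\int_{s+\ell}^{s+2\ell}\EE^0\big[(\nabla g_y\cdot\nabla P_{t'-t}g_y)(\zeta_t)\big]\,dt'\,dt\\
 &\ge cA^2\ell^2/\delta .
\end{align*}
The ratio of the remainder in \eqref{sum} to this bound is $O(A\sqrt T)$. For small $T$, at least one of the two continuations thus increases $\mathcal G$ by $cA^2\ell^2/\delta$ or more. We choose that one.

After the $T/(4\ell)$ blocks, the predictor has the same output for $f^+$ and $f^-$, while
\begin{equation}\label{gap}
 \mathcal G(T)\ge cA^2T\ell/\delta\ge cA^2T\delta .
\end{equation}

\subsubsection*{Step 3: from the gap to the means.}
Let $\Theta^\pm$ be the maps of Proposition~\ref{P1} at time $T$ for the two drifts, and let $u^\pm$ be their zeros. By \eqref{loc} and \eqref{gap},
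\[
 |(\Theta^+-\Theta^-)(u^0)|\ge cA^2T\delta-Ce^{-c/T}.
\]
It remains to move this estimate from $u^0$ to $u^-$.

Step 2 of Section~\ref{S4} and \eqref{energy} give $\int_{T/2}^T\|\psi_t\|_1^2\,dt/t\le C$. By weak compactness, this bound passes from smooth drifts to all of $\SD_\alpha$. So the densities $p_t^\pm$ of $\zeta_t$ satisfy
\[
 \int_{T/2}^T\int_{\SC}\big(p_t^\pm+|\nabla p_t^\pm|\big)\,dv\,dt\le C\sqrt T .
\]
Each coordinate of $f^\pm$ is $A\delta$ times a first derivative of a bounded function supported in $\SC$, times a factor bounded in $C^1$. For $H$ bounded in $C^2$, an integration by parts thus gives
\[
 \big|\EE^\pm[H(\zeta_T)]-\EE^0[H(\zeta_T)]\big|=\Big|\int_{T/2}^T\int p_t^\pm\,f^\pm\cdot\nabla P_{T-t}H\,dv\,dt\Big|\le CA\delta\sqrt T .
\]
Take $H=J(u^0,\cdot)$ and $H=\nabla_uJ(u,\cdot)$. By \eqref{stab} and \eqref{loc}, both $|u^--u^0|$ and $\sup|\nabla(\Theta^+-\Theta^-)|$ are $O(A\delta\sqrt T+e^{-c/T})$. Using \eqref{stab} once more,
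\[
 2|u^+-u^-|\ge|(\Theta^+-\Theta^-)(u^-)|\ge cA^2T\delta-CA^2T\delta^2-Ce^{-c/T}.
\]
The second term is absorbed by the first, since $\delta\le\sqrt T$. As $k\le CD^{1/d}$, the first term is at least $cT^{\alpha+3/2}D^{-(2\alpha+1)/d}$. It also absorbs the third term when $D\le e^{c'/T}$ with $c'$ small. The common output of the predictor is at distance at least $c|u^+-u^-|$ from one of the two means, and the theorem follows.\qed

\section{Conclusion}\label{S6}
For a $C^\alpha$ drift with $\alpha\ge1$, the equations for the Fréchet mean close in small time up to $O(t^{\alpha+1/2})$, whatever the left invariant noise. For elliptic noise and every $\alpha\ge0$, the best worst-case error of a predictor has order $T\delta^{2\alpha+1}$ in the range \eqref{rate}. Here $\delta=\sqrt T/D^{1/d}$ is the finest scale that $D$ variables can resolve in the region occupied by the diffusion. We have not determined the optimal dependence on $D$ for degenerate noise. Our lower bound uses drifts that vary quickly in time, so regularity in time may allow better rates. The update step of the filter is not treated here.

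\end{document}
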